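# The Sample Cost of the Minimax Bias in Offline Policy Interval Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy evaluation when the data may fail to cover the target policy. The value is then identified only up to an *optimal interval*, whose half-width is the *minimax bias*. This interval is known to be consistently estimable if a given class contains the projected importance weight. We determine how many samples this takes. Consider $S$ state-action pairs with $S$ large, $n\le S$ independent transitions, and a realizable class of fixed size at least two, bounded by $C\ge2$. For discount $\gamma\ge1/2$, the minimax error is of order $\min\{1,\,CS^{4/5}/((1-\gamma)n)\}$. For a fixed episodic horizon $h$, it is of order $\min\{1,\,CS^{\alpha_h}/n\}$, where

$$\alpha_h=\tfrac45\big(1-(3/8)^h\big),\qquad \alpha_1=\tfrac12,\quad\alpha_2=\tfrac{11}{16},\quad\alpha_3=\tfrac{97}{128},\ \dots$$

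The lower bounds also hold for point estimators that are allowed an additional error of $c$ times the minimax bias, for any $c<2$. At $c=2$, the dependence on $S$ disappears.

## 1 Introduction

Offline policy evaluation (OPE) estimates the value of a policy from logged transitions. If the policy visits state-action pairs that are never logged, some error remains at every sample size. The paper *Offline Policy Interval Estimation without Sufficient Exploration or Realizability*, cited below as [OPI], identifies this error as the minimax bias $\epsilon_\star$. It shows that marginal importance sampling (MIS) with a projected weight $w^\sharp$ attains it. Its Theorem 7.7 states that the optimal interval can be estimated consistently when a compact class $\mathcal W$ contains $w^\sharp$.

That guarantee is a limit for each fixed environment, and it is natural to hope for a finite-sample version governed by the complexity of $\mathcal W$. Under full coverage such versions exist (van der Laan and Kallus, 2026). We ask how far the guarantee can be strengthened without coverage.

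We first show that a polynomial dependence on the number $S$ of state-action pairs is unavoidable, even if $\mathcal W$ has two elements (Theorem 4.1). The hard instance is a cascade. If two candidate weights can disagree undetected on $D$ samples at one time step, this disagreement can conceal a disagreement on $\sqrt S\,D^{3/8}$ samples at the next. The exponents therefore obey

$$\alpha_0=0,\qquad \alpha_j=\tfrac12+\tfrac38\,\alpha_{j-1},$$

and discounted problems reach the fixed point $4/5$.

We then give an MIS estimator that matches the lower bounds for $n\le S$ (Theorem 5.2). It selects its weight by examining pairs and triples of records that meet at the same state-action pair. In the discounted setting, a widened version remains valid without realizability (Corollary 5.4). Finally, an error of twice the minimax bias is attainable with a sample size independent of $S$ (Proposition 6.1), so the threshold $2$ in the lower bound is exact.

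**Mathematical notation.** We write $u_+=\max\{u,0\}$, $u_-=(-u)_+$, $\langle f,P\rangle=\sum_xf(x)P(x)$ and $\|f\|_\beta=\langle|f|,\beta\rangle$. The Hausdorff distance is $d_H$, and total variation distance is TV. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

## 2 Related Work

The closest results fall into two groups: guarantees for weight-based OPE, and methods for large alphabets.

Jiang and Huang (2020) and Feng et al. (2021) construct valid intervals under realizability assumptions. Van der Laan and Kallus (2026) show that, under coverage, realizability of the weight suffices for finite-sample guarantees. Their extension to insufficient coverage targets the occupancy stopped at the first uncovered pair, as we do, but also uses a learned coverage classifier. Miyaguchi (2024) optimizes a worst-case policy value under arbitrary support, using a class of value functions as well as a class of weights. Theorem 4.1 shows that side information beyond $w^\sharp\in\mathcal W$ is necessary for rates free of $S$. Foster et al. (2022) prove an $S^{1/3}$ lower bound for a different problem, policy learning with coverage and realizable value functions. Ma et al. (2021) study bandits with an unknown logging policy and no weight class.

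Table 1: Guarantees based on a class of weights.

| Method | Coverage needed | Side information | Guarantee |
|---|---|---|---|
| MOI [OPI] | No | Weight class | Asymptotic, for each instance |
| FORE (van der Laan and Kallus, 2026) | Yes | Weight class | Finite-sample |
| Coverage-stopped FORE | No | Weight class and coverage classifier | Targets the stopped occupancy |
| This paper | No | Weight class | Matching rates for $n\le S$ and fixed $\lvert\mathcal W\rvert$ |

Our tools come from distribution testing. Moment matching, Poisson approximation of fingerprints, and masking rare elements by frequent ones follow Batu et al. (2013), Valiant (2011) and Chan et al. (2014). Canonne et al. (2018) use low-degree statistics of samples that share a label. The exponent $4/5$ occurs in a different testing problem in Diakonikolas et al. (2015). Our product statistics are tests by betting (Shafer, 2021). Proposition 6.1 adapts Scheffé tests (Devroye and Lugosi, 2001), and its factor $2$ parallels that of Bousquet et al. (2019) for density estimation.

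To our knowledge, the cascade, its exponents and the matching estimator are new.

## 3 Preliminaries

**Environments and data.** Let $\mathcal X$ be the set of state-action pairs, with $|\mathcal X|\le S$ for a known $S$. After drawing actions from the target policy $\pi$, we have an initial distribution $\iota$ and a kernel $T(x|y)$ on $\mathcal X$. Rewards lie in $[-1,1]$ and have conditional mean $\rho$. As in [OPI], the data are $n$ independent draws from $\iota$ and $n$ independent records $(y,r,x)$. Here $y\sim\beta$, $x\sim T(\cdot|y)$, and $\beta$ is unknown. A pair $x$ is *covered* if $\beta(x)>0$.

We consider two settings.

- *Discounted:* $\gamma\in(0,1)$ and $H=1/(1-\gamma)$.
- *Episodic:* $\gamma=1$ and $H=h$. The set $\mathcal X$ has known layers $\mathcal X_1,\dots,\mathcal X_h$. Episodes start in $\mathcal X_1$, advance one layer per step, and end after $\mathcal X_h$, where $T=0$.

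In both, the value is $J(\pi)=H^{-1}\mathbb E\sum_t\gamma^{t-1}r_t$.

**The optimal interval.** For a weight $w$, define the residual

$$\mathcal R(w)=\iota/H+\gamma T(w\beta)-w\beta .$$

This is the distributional Bellman residual of [OPI] divided by $H$. The projected weight $w^\sharp$ is the solution of $\mathcal R(w)=0$ on the covered pairs, and it is unique there. Thus $w^\sharp\beta$ is the occupancy accumulated before the first uncovered pair. Put

$$J(w)=\langle\rho,w\beta\rangle,\qquad m(w)=\langle w,\beta\rangle,\qquad J_\pm(w)=J(w)\pm(1-m(w)).$$

The minimax bias and the optimal interval are

$$\epsilon_\star=1-m(w^\sharp),\qquad \mathcal I_\star=[J_-(w^\sharp),J_+(w^\sharp)]\ni J(\pi).$$

We write $\hat J(w)$, $\hat m(w)$ and $\hat{\mathcal R}(w)$ for the corresponding sample averages.

**Realizability.** The class $\mathcal W$ is a known finite set of functions $\mathcal X\to[0,C]$, with $C\ge1$. An instance is *realizable* if a member of $\mathcal W$, also denoted by $w^\sharp$, agrees with $w^\sharp$ on the covered pairs. This is the condition $\epsilon_{\mathcal W}=0$ of [OPI].

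**Three elementary facts.** Let $\phi=H$ in the discounted setting, and $\phi=h-j+1$ on $\mathcal X_j$ in the episodic setting. Then $\phi-\gamma T^*\phi=1$ and $\langle\phi,\iota\rangle=H$. Hence

$$\mathcal R(w^\sharp)\ge0,\qquad \epsilon_\star=\langle\phi,\mathcal R(w^\sharp)\rangle. \tag{1}$$

Next, let $\Delta=(w-v)\beta$ and $\{\Delta>0\}\subset E\subset\{\Delta\ge0\}$. Then

$$\langle\phi1_E,\mathcal R(v)-\mathcal R(w)\rangle\ge\langle\phi,\Delta_+-\gamma T\Delta_+\rangle=\|(w-v)_+\|_\beta. \tag{2}$$

Finally, since $1\pm\rho\in[0,2]$,

$$J_-(w)\le J_-(v)+2\|(w-v)_+\|_\beta,\qquad J_+(w)\ge J_+(v)-2\|(w-v)_+\|_\beta. \tag{3}$$

**Rates.** In the discounted setting, put $\alpha=4/5$ and $r_n=CHS^{\alpha}/n$. In the episodic setting, put $\alpha=\alpha_h$ and $r_n=CS^{\alpha}/n$. For a failure probability $\delta\in(0,1)$, let $\ell=\ln(20h|\mathcal W|/\delta)$, reading $h=1$ in the discounted setting.

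## 4 Lower Bound for Attaining the Minimax Bias

We state the lower bound for point estimators with a generous error allowance, which also covers intervals.

**Theorem 4.1.** *Fix $c\in[1,2)$. Consider the discounted setting with $\gamma\ge1/2$, or the episodic setting. There are $a>0$ and $S_0$, depending only on $c$ and, in the episodic setting, on $h$, with the following property.*

*For all $S\ge S_0$, $C\ge2$ and $n\ge1$, there are a space $\mathcal X$ with $|\mathcal X|\le S$ and a two-element class $\mathcal W$ such that every estimator $\hat J$ satisfies*

$$|\hat J-J(\pi)|>c\,\epsilon_\star+a\min\{1,r_n\}$$

*with probability at least $3/8$ on some realizable instance.*

*Proof (sketch).* We build a chain of cells and two environments with different weights on each cell. At every state, the data reveal three counts: departures, arrivals from a feeder state, and arrivals from the previous cell. We match the first two moments of their rates across the environments.

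The third moments differ. We mask the difference with states that satisfy the Bellman equations of both weights. Such states need inflow from the previous cell, so that cell limits their number. This limit gives the recursion for $\alpha_j$. Section A has the complete proof. $\square$

The midpoint $\hat J$ of any interval $\hat{\mathcal I}$ satisfies $|\hat J-J(\pi)|\le\epsilon_\star+d_H(\hat{\mathcal I},\mathcal I_\star)$. The case $c=1$ therefore bounds the Hausdorff error of every interval estimator. In particular, Theorem 7.7 of [OPI] has no finite-sample version that is uniform in $|\mathcal X|$.

## 5 Estimation of the Optimal Interval

The residual of $w^\sharp$ is nonzero at uncovered pairs, which the data do not identify. However, the product $\beta(x)\mathcal R(w^\sharp)(x)$ vanishes everywhere. We build tests on this identity. Within the tests and their analysis, all weights are divided by $C$.

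### 5.1 Testing a weight

Draw independent $n_1,n_2,n_3\sim\mathrm{Poi}(n/4)$ and create *events* as follows.

- Each of the first $n_1$ records $(y,r,x)$ gives a *departure* at $y$.
- Each of the next $n_2$ records gives, with probability $\gamma$, an *arrival* at $x$ from $y$.
- Each of the first $n_3$ initial pairs $x$ gives, with probability $1/H$, an arrival at $x$ from a formal source $\circ$.

Set $w(\circ)=1/C$ for every weight. With an unlimited supply of data, the event counts are independent Poisson variables with means

$$b(x)=\tfrac n4\beta(x),\qquad F(y,x)=\gamma b(y)T(x|y),\qquad F(\circ,x)=\tfrac{n}{4H}\iota(x).$$

Let $\Lambda_x$ be the total rate at $x$, and let $a_x=1/\max\{1,\Lambda_x\}$. For $n\le S$,

$$\sum_x\Lambda_x\le n,\qquad\sum_xa_x^{-1}\le2S. \tag{4}$$

A *mark* $\xi$ assigns a number in $[-1,1]$ to each type of event at $x$. Let $[\xi]_x$ be the sum, over the types at $x$, of rate times mark.

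A *product test* is specified by a set $Y\subset\mathcal X$, marks $\xi_1,\dots,\xi_p$ with $p\in\{2,3\}$, and a step $t\in(0,1/2]$. At each $x\in Y$, order the events randomly and cut them into blocks of length $p$, discarding any remainder. For each block $(e_1,\dots,e_p)$, set $\zeta=\prod_i\xi_i(e_i)$. The test *fires* if $\prod_{\rm blocks}(1+t\zeta)\ge e^\ell$.

**Lemma 5.1.** *Put $u_x=a_x^{p-1}\prod_i[\xi_i]_x$ and $V=\sum_{x\in Y}a_x^{p-1}\prod_i[\xi_i^2]_x$.*

*(a) If $u_x=0$ on $Y$, the test fires with probability at most $e^{-\ell}$.*

*(b) With probability at least $1-3e^{-\ell}$, either the test fires or*

$$\sum_{x\in Y}(u_x)_+\le4800\Big(\sum_{x\in Y}(u_x)_-+tV+\ell/t\Big).$$

The proof is in Section B.

To test a weight $w$ against a rival $v$, let $\theta=(1-w/v)_+$, with $\theta=0$ where $v=0$. Thus $\theta v=(v-w)_+$ and $\theta(\circ)=0$. We use three marks.

| Mark | Departure at $x$ | Arrival at $x$ from $y$ |
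|---|---|---|
| $\xi_1$ | $\theta(x)v(x)$ | $0$ |
| $\xi_2$ | $-w(x)$ | $w(y)$ |
| $\xi_3$ | $0$ | $w(y)-(1-\theta(x))v(y)$ |

The *pair test* uses $(\xi_1,\xi_2)$, and the *triple test* uses all three marks.

### 5.2 Selecting a weight

**Algorithm 5.1.** Let $t_0=10^{-5}$.

1. For each ordered pair $(w,v)\in\mathcal W^2$, run the following tests.
   - *Discounted:* the triple test on $\mathcal X$, with $t=t_0(\ell/S)^{2/5}$.
   - *Episodic:* both tests on each $\mathcal X_j$, with $t=t_0(\ell/S)^{\alpha_{j-1}/2}$.
2. Discard $w$ if any of its tests fires. Let $\hat w$ be a survivor with the smallest $\hat m(w)$.
3. Return the interval with endpoints $\hat J(\hat w)\pm(1-\hat m(\hat w))_+$, clipped to $[-1,1]$.

If $n<6C\ell$, if the data run out, or if nothing survives, return $[-1,1]$.

**Theorem 5.2.** *Let $n\le S$. On every realizable instance, with probability at least $1-\delta$, the output of Algorithm 5.1 satisfies*

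$$d_H(\hat{\mathcal I},\mathcal I_\star)\le K\,r_n\,\ell^{1-\alpha}.$$

*The constant $K$ is absolute in the discounted setting and depends only on $h$ in the episodic setting.*

The proof is in Section C. Together with Theorem 4.1, it gives the minimax rate.

**Corollary 5.3.** *Fix the size of the class, at least two. Let $C\ge2$, $S\ge S_0$ and $n\le S$, with $\gamma\ge1/2$ in the discounted setting. The smallest Hausdorff error that can be guaranteed with probability $3/4$, over all such classes and all realizable instances, is of order $\min\{1,r_n\}$. The constants depend only on the class size and, in the episodic setting, on $h$.*

Theorem 7.7 of [OPI] also asserts validity when realizability fails. This too has a finite-sample version, proved in Section D.

**Corollary 5.4.** *In the discounted setting with $n\le S$, there is an interval estimator with two properties, each holding with probability at least $1-\delta$. It contains $\mathcal I_\star$ on every instance. On realizable instances, its Hausdorff error is*

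$$O\Big(CH\big(S^{4/5}\ell^{1/5}/n\big)^{5/6}\Big).$$

Fix $C\ge2$, $\gamma\ge1/2$, $|\mathcal W|\ge2$, $\delta\le1/4$ and a small accuracy. As $S$ grows, validity and optimality together therefore cost $\Theta(S^{4/5})$ samples.

## 6 Attaining Twice the Minimax Bias

The restriction $c<2$ in Theorem 4.1 cannot be relaxed.

**Proposition 6.1.** *In either setting, there is an estimator such that, for all $n$ and $S$ and on every realizable instance,*

$$|\hat J-J(\pi)|\le2\epsilon_\star+O\big(CH\sqrt{\ell/n}\big)$$

*with probability at least $1-\delta$.*

*Proof.* By Hoeffding's inequality, we can choose $\tau\asymp CH\sqrt{\ell/n}$ so that, with probability at least $1-\delta$, all the quantities

$$J_-(w)\quad\text{and}\quad\langle\phi1_{\{w>v\}},\mathcal R(w)\rangle,\qquad w,v\in\mathcal W,$$

are within $\tau$ of their sample averages. Keep $w$ if $\langle\phi1_{\{w>v\}},\hat{\mathcal R}(w)\rangle\ge-\tau$ for every $v$. Output the largest estimate of $J_-(w)$ among the kept weights.

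By (1), $w^\sharp$ is kept, so $\hat J\ge J_-(w^\sharp)-\tau$. By (1) and (2), every kept $w$ has $\|(w-w^\sharp)_+\|_\beta\le\epsilon_\star+2\tau$. Then (3) gives $\hat J\le J_+(w^\sharp)+5\tau$. Thus $\hat J$ is within $5\tau$ of $\mathcal I_\star$, an interval of length $2\epsilon_\star$ that contains $J(\pi)$. $\square$

## 7 Conclusion

With a realizable projected weight and no coverage, twice the minimax bias is attainable at a cost independent of $S$. Any smaller multiple costs order $S^{\alpha_h}$ samples at horizon $h$, and order $S^{4/5}$ under discounting with $\gamma\ge1/2$. The same orders suffice to estimate the optimal interval itself.

Our rates are matched only for $n\le S$ and exact realizability. We have not shown that the dependence on $\ln|\mathcal W|$ is optimal, and we have not tracked the dependence of the episodic constants on $h$. The lower bound uses the freedom, granted in [OPI], to choose $\beta$ arbitrarily.

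## A Proof of Theorem 4.1

There is a single action. Fix $\eta\le\min\{1/10,(2-c)/8\}$, to be chosen small, and take $S$ large.

In this section only, the discounted setting uses $h=\lceil\log_2\ln S\rceil$. This choice gives $S^{\alpha_h}\ge S^{4/5}/e$. In both settings, factors of the form $k^{O(1)}$ and $\eta^{O(k)}$ with $k\le h+1$ are $S^{\pm o(1)}$.

### A.1 The cells

There are $h$ cells, indexed by $k=h+1,h,\dots,2$ in the order in which they are visited. We call cell $h+1$ the top cell. Put

$$N_k=\eta^kS^{\alpha_{h+2-k}},\qquad L=\Big\lfloor\frac S{8k^3}\Big\rfloor,\qquad\tau=\frac{N_k}L .$$

For $k\le h$, also put

$$Q=(k^2-1)L\tau^2,\quad L'=\Big\lfloor\frac{N_{k+1}^2}{k^6Q}\Big\rfloor,\quad\lambda=\sqrt{Q/L'},\quad M=\lfloor N_{k+1}\rfloor,\quad\omega=\frac1{100k^4}.$$

The index $k$ is suppressed in $L,\tau,Q,L',\lambda,M,\omega$. In the top cell, set $L'=M=0$.

For $k\le h$, let $\sigma=\alpha_{h+1-k}\ge1/2$. Then $N_{k+1}=\eta^{k+1}S^\sigma$ and $N_k=\eta^kS^{1/2+3\sigma/8}$. The arguments of all floors tend to infinity, and

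$$Q\asymp k^5\eta^{2k}S^{3\sigma/4},\qquad\lambda\asymp k^8\eta^{k-1}S^{-\sigma/4},\qquad M\asymp\eta^{k+1}S^\sigma. \tag{5}$$

Since $N_{k+1}\le\eta N_k$, we have $L'\le L$, and hence $\tau\le\lambda$.

Each state in cell $k$ receives a triple $z=(b,f,g)$ according to the table below. The triples are assigned by a uniformly random permutation, independently in each cell.

| Group | Environment 0 | Environment 1 |
|---|---|---|
| Light | $L$ states $(\gamma k\tau,\tau,0)$; $(k-1)L$ states $(0,\tau,0)$ | $kL$ states $(\gamma\tau,\tau,0)$ |
| Medium | $(k+1)L'$ states $(\frac{\gamma k}{k+1}\lambda,0,\lambda)$ | $kL'$ states $(\gamma\lambda,0,\lambda)$; $L'$ states $(0,0,\lambda)$ |
| Mask | $M$ states $z_*=\omega(\gamma k^2,1,k^2-1)$ | $M$ states $z_*$ |

The cells contain fewer than $S/2$ states in total.

**Lemma A.1.** *In each cell, the totals of $b$, $f$ and $g$ are the same in both environments. For $k\le h$, the same holds for every polynomial in $z$ of degree at most two.*

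*Proof.* The multiset of pairs $(f,g)$ is the same in both environments. The total of $b$ is $\gamma kL\tau$ on the light group and $\gamma kL'\lambda$ on the medium group. Since $f$ and $g$ are constant on each group, the totals of $bf$ and $bg$ agree too.

For $b^2$, the total in environment 0 minus that in environment 1 is

$$\gamma^2k(k-1)L\tau^2-\gamma^2\tfrac k{k+1}L'\lambda^2 .$$

This vanishes because $L'\lambda^2=Q$. $\square$

Let $B_k$ be the total of $b$ in cell $k$. Since $\gamma\ge1/2$, we have $B_k\ge N_k$. Since $L'\lambda\le N_{k+1}/k^3$, the total of $g$ in cell $k\le h$ is at most $N_{k+1}\le B_{k+1}$. The totals of $b$ and of $f$ in cell $k$ are each at most $(k+1)N_k$. Over all cells, they are therefore each at most $4N_2$.

### A.2 The environments

Assume for now that $n\ge n_0:=\lceil8CHN_2\rceil$. On the cells, put $\beta(x)=b(x)/(2n)$. In the episodic setting, cell $k$ lies in layer $h+2-k$. The remaining ingredients are as follows.

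*Feeders.* In the discounted setting there is one feeder $o_1$, and $2n\beta(o_1)$ is the total of $f$ over the cells $k\le h$. It moves to each $x$ in those cells with probability $f(x)/(2n\beta(o_1))$.

In the episodic setting there is a feeder $o_j$ in each layer $j<h$, and $2n\beta(o_j)$ is the total of $f$ over the layers after $j$. It moves to each $x$ in the next cell with probability $f(x)/(2n\beta(o_j))$, and otherwise to $o_{j+1}$.

*Initial distribution.* Put $\iota(o_1)=CH\beta(o_1)$, if this feeder exists. On the top cell, put $\iota(x)=CH\gamma f(x)/(2n)$. These masses sum to at most $1/4$.

*Transitions between cells.* Every covered state of cell $k+1$ moves to $x$ in cell $k$ with probability $g(x)/B_{k+1}$.

*Sinks and traps.* Add an absorbing covered sink and an absorbing uncovered trap. In the episodic setting, each is a chain with one state per layer. Uncovered states move to the trap. All remaining initial and transition probability goes to the sink. The remaining mass of $\beta$, which is at least $1/2$, is shared equally among the sink states.

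*Rewards.* Covered states give reward $1$. Uncovered states give reward $-1$ in environment 0 and $+1$ in environment 1.

We next check realizability. The feeders have projected weight $C$. Every covered triple in cell $k$ satisfies

$$\frac bk=\gamma\Big(f+\frac g{k+1}\Big)\ \text{ in environment 0},\qquad b=\gamma(f+g)\ \text{ in environment 1}.$$

By induction from the top cell, the projected weight on cell $k$ is $C/k$ in environment 0 and $C$ in environment 1.

On the sink states, the projected weight is at most $2\le C$, and it does not depend on the permutations. Hence one function $w_i$ realizes environment $i$ for every choice of permutations. We take $\mathcal W=\{w_0,w_1\}$.

Let $\epsilon_i$ be the minimax bias of environment $i$, which also does not depend on the permutations. Let $\phi_k$ be the value of $\phi$ on cell $k$, so that $\phi_k\le k\phi_2$. Apply (1) to the uncovered light states of cell 2 in environment 0, and to the uncovered medium states in environment 1. This gives

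$$\epsilon_0\ge\frac{\gamma C\phi_2N_2}{2n},\qquad\epsilon_1\le\frac{\gamma C\phi_2}{2n}\sum_{k=2}^hkL'\lambda\le2\eta\,\epsilon_0. \tag{6}$$

The policy value is $1-2\epsilon_0$ in environment 0 and $1$ in environment 1.

### A.3 Indistinguishability

**Lemma A.2.** *For small $\eta$ and large $S$, the two laws of the dataset, averaged over the permutations, are within TV distance $1/4$.*

*Proof.* **Reduction to Poisson counts.** Call the dataset with each cell state replaced by its cell index the *skeleton*. By Lemma A.1, its law depends neither on the environment nor on the permutations.

All covered states in a cell have the same transition law. Given the skeleton and the permutations, the missing labels are therefore independent. A departure label is drawn proportionally to $b$, an arrival from a feeder proportionally to $f$, and an arrival from the previous cell proportionally to $g$. Initial labels in the top cell are uniform.

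Suppose that we instead observe, for each cell state, three independent Poisson counts with mean vector $z$. In the top cell, we observe only the $b$-count. In random order, these counts supply at most $3h$ streams of independent labels with the required laws. We draw a skeleton independently and fill it from the streams.

A stream of total rate $\Sigma$ has length $\mathrm{Poi}(\Sigma)$, and the demand on it is binomial with mean $\Sigma/2$. By Chebyshev's inequality, it runs out with probability at most $6/\Sigma$. Every $\Sigma$ is at least $S^{1/3}$, so the simulation fails with probability $o(1)$. It remains to add up the TV distances between the counts in the individual cells.

**The top cell.** The total count has the same law in both environments. When no state is hit twice, the states that are hit form a uniform subset of that size. A repeat has probability at most $\sum_xb(x)^2/2$. The distance is therefore at most

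$$k^2N_k^2/L\lesssim k^5\eta^{2k},\qquad k=h+1.$$

**A cell $k\le h$.** By permutation symmetry, it suffices to compare *fingerprints*. The fingerprint records, for each nonzero $j\in\mathbb N^3$, the number of states with count vector $j$.

We use the bound $\mathrm{TV}(\mathrm{Bin}(N,p),\mathrm{Poi}(Np))\le p$ of Barbour and Hall (1984). Apply it, for each triple $z$ in the table, to the number of its states with a nonzero count vector. Here $p\le\|z\|_1$. This replaces the fingerprint in environment $i$ by independent Poisson variables with means

$$\nu_i(j)=\sum_x\mathrm{Poi}(j;z(x)).$$

The total cost for both environments is at most $0.04/k^2+6(k+1)\lambda$.

The TV distance between the two Poisson vectors is at most their Hellinger bound, $\big(\sum_j(\sqrt{\nu_0(j)}-\sqrt{\nu_1(j)})^2\big)^{1/2}$. The masks give $\nu_i(j)\ge M\,\mathrm{Poi}(j;z_*)$. Hence the distance is at most

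$$\frac1{\sqrt M}\Big\|\sum_{\text{env. }0}\Psi(z(x))-\sum_{\text{env. }1}\Psi(z(x))\Big\|_2,\qquad\Psi(z)=\bigg(\frac{\mathrm{Poi}(j;z)}{\sqrt{\mathrm{Poi}(j;z_*)}}\bigg)_{j\in\mathbb N^3}. \tag{7}$$

The masks cancel inside the norm.

The map $\Psi$ extends to an entire $\ell^2$-valued function. Summing the series gives

$$\|\Psi(z)\|_2^2=\exp\sum_{q=1}^3\frac{|z_q-z_{*q}|^2}{z_{*q}}.$$

Let $t(z)=\max_qz_q/z_{*q}$. This is at most $\tau/\omega$ on light states and at most $\lambda/\omega$ on medium states. By (5), both bounds are below $1/2$.

For complex $s$ with $|s|\le1/t(z)$, we have $\|\Psi(sz)\|_2\le e^{2\|z_*\|_1}\le2$. By Cauchy's estimate, $\Psi(z)$ is within $4t(z)^3$ of its second-order Taylor polynomial at zero. These polynomials cancel in (7), by Lemma A.1. Using $\tau\le\lambda$ and then (5), we bound (7) by

$$\frac{8\,\big(kL\tau^3+(k+1)L'\lambda^3\big)}{\omega^3\sqrt M}\lesssim\frac{k^{13}Q\lambda}{\sqrt M}\lesssim k^{26}\eta^{(5k-3)/2}.$$

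The powers of $S$ cancel exactly, since $\frac{3\sigma}4-\frac\sigma4-\frac\sigma2=0$.

Summing over the cells, the total distance is at most

$$0.03+O\Big(\sum_{k\ge2}k^{26}\eta^k\Big)+o(1).$$

This is below $1/4$ for small $\eta$ and large $S$. $\square$

### A.4 Completion of the proof

Put $\varepsilon=(2-c)\epsilon_0/5$. By (6) and the choice of $\eta$,

$$c\epsilon_0+c\epsilon_1+2\varepsilon<2\epsilon_0 .$$

No number can therefore be within $c\epsilon_i+\varepsilon$ of the value of environment $i$ for both $i$. By Lemma A.2, every estimator misses one of these two requirements with probability at least $3/8$, averaged over the permutations. It then does so for some fixed permutations.

Since $\phi_2=H$ in the discounted setting and $\phi_2=1$ in the episodic setting, (6) gives $\epsilon_0\ge\eta^2r_n/(4e)$. This proves the theorem for $n\ge n_0$.

For $n<n_0$, use the construction for $n_0$, because an estimator may ignore samples. There $\epsilon_0\ge\phi_2/(36H)$, which equals $1/36$ or $1/(36h)$. $\square$

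## B Proof of Lemma 5.1

Let $N_x\sim\mathrm{Poi}(\Lambda_x)$ be the number of events at $x$, and let $k_x=\lfloor N_x/p\rfloor$. Given these numbers, the block products $\zeta$ are independent. Denote their mean and second moment at $x$ by $\mu_x$ and $\sigma_x$. With

$$\kappa_x=\Lambda_x^pa_x^{p-1}=\min\{\Lambda_x,\Lambda_x^p\},$$

we have $u_x=\kappa_x\mu_x$ and $V=\sum_x\kappa_x\sigma_x$.

Let $Z=\prod(1+t\zeta)$. In case (a), $\mathbb EZ=1$, and Markov's inequality proves the claim.

For (b), use $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, and apply Markov's inequality conditionally to $1/Z$. With probability at least $1-e^{-\ell}$,

$$\ln Z\ge t\sum_xk_x(\mu_x-2t\sigma_x)-\ell. \tag{8}$$

We claim that, for $s\in[0,1]$,

$$\ln\mathbb Ee^{sk_x}\le16s\kappa_x,\qquad\ln\mathbb Ee^{-sk_x}\le-s\kappa_x/150. \tag{9}$$

If $\Lambda_x\ge1$, the first bound follows from $k_x\le N_x$. If $\Lambda_x\le1$, convexity gives

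$$\mathbb Ee^{sk_x}\le1+s\,\mathbb E\big[e^{N_x}1\{N_x\ge p\}\big]\le1+se^e\Lambda_x^p .$$

For the second bound, split $N_x$ into $q=\lceil\Lambda_x\rceil\le2/a_x$ independent Poisson variables of equal mean. Then $k_x$ is at least the number of them that are at least $p$. Each is at least $p$ with probability at least $(\Lambda_x/q)^p/(6e)$. Since $1-e^{-s}\ge s/2$, the logarithm is at most $-s\kappa_x/(48e)$. This proves (9).

By (9) and Chernoff's bound, each of the following holds with probability at least $1-e^{-\ell}$:

$$\sum_xk_x(\mu_x)_+\ge\frac1{150}\sum_x(u_x)_+-\ell,$$

$$\sum_xk_x\big((\mu_x)_-+2t\sigma_x\big)\le16\sum_x(u_x)_-+32tV+2\ell .$$

If the test does not fire, then $\ln Z<\ell$. Combining this with (8) and the last two bounds gives (b). $\square$

## C Proof of Theorem 5.2

If $n<6C\ell$, then $r_n\ell^{1-\alpha}\ge1/6$ and the claim is trivial. Assume therefore that $6C\ell\le n\le S$. The data run out with probability at most $2e^{-n/6}\le2e^{-\ell}$, so we may analyze the Poisson model.

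In all tests,

$$[\xi_1]_x=d(x):=\theta(x)v(x)b(x),\qquad[\xi_2]_x=R(x):=\sum_yF(y,x)w(y)-w(x)b(x).$$

Here $R=\frac n{4C}\mathcal R(w)$, where $\mathcal R$ is evaluated at the unscaled weight. If $w=w^\sharp$, then $dR=0$ everywhere. By Lemma 5.1(a), $w^\sharp$ survives except with probability $2h|\mathcal W|e^{-\ell}$.

Except with probability $6h|\mathcal W|e^{-\ell}$, the conclusion of Lemma 5.1(b) holds for all tests whose rival is $v=w^\sharp$. On this event, fix a survivor $w$, and take $v=w^\sharp$. We shall bound

$$D=\sum_xd(x)=\frac n{4C}\,\|(w^\sharp-w)_+\|_\beta ,$$

where the norm again uses the unscaled weights.

### C.1 Identities for the marks

All sums over $x$ below are restricted to $A=\{d>0\}$, since the other pairs contribute nothing to the tests. Define

$$g(x)=\sum_yF(y,x)(v-w)_+(y),\qquad G(x)=\sum_yF(y,x)(w-v)_+(y).$$

On $A$, the Bellman equation gives $\sum_yF(y,x)v(y)=v(x)b(x)$, and $w=(1-\theta)v$. Therefore

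$$R=d-g+G,\qquad[\xi_3]=R,\qquad d-g\le\min\{d,|R|\}. \tag{10}$$

Since $[\xi_1^2]=\theta vd$ and $[\xi_2^2]\le|R|+2b$, we also have

$$[\xi_1^2]\,[\xi_2^2]\le d\,(|R|+2d). \tag{11}$$

On an arrival from $y$,

$$\xi_3=(w-v)_+(y)+(\theta(x)-\theta(y))\,v(y). \tag{12}$$

We will use $a|R|\le1$, $ag\le1$ and $ad\le\theta\le1$. For the set on which a test is run, write

$$B=\sum a^2dR^2,\qquad U=\sum\min\{d,|R|\}.$$

By (10), the triple test has $u=a^2dR^2\ge0$. Since it did not fire,

$$B\le4800\,(tV_3+\ell/t), \tag{13}$$

where $V_3$ is its variance term.

### C.2 The discounted setting

Put $\mathcal E(x)=\sum_yF(y,x)v(y)(\theta(x)-\theta(y))^2$. We first prove

$$\sum\mathcal E\le2\sum\theta\,(d-g). \tag{14}$$

On $A$, we have $d-g=\sum_yF(y,x)v(y)(\theta(x)-\theta(y))$. The identity $2p(p-q)=(p-q)^2+p^2-q^2$ then gives

$$2\sum\theta(d-g)=\sum\mathcal E+\sum\theta^2vb-\sum_y\theta(y)^2v(y)\sum_{x\in A}F(y,x).$$

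The last term is at most $\sum\theta^2vb$, because $\theta(\circ)=0$ and $\sum_xF(y,x)\le b(y)$. This proves (14).

By (12), $[\xi_3^2]\le2G+2\mathcal E$. Split $G=G'+(R-vb)_+$, where

$$G'=\min\{R,vb\}-(d-g).$$

Here $G'\ge0$, since $R\ge d-g$ and $vb\ge d$. We always have $a^2d(|R|+2d)\le3\theta$. Where $R>vb$, we also have $d\le R$, and so

$$a^2d(|R|+2d)(R-vb)_+\le3a^2dR^2 .$$

Using (11) and then (14),

$$V_3\le6B+6\sum(\theta G'+\mathcal E)\le6B+12\sum\theta\min\{R,vb\}\le6B+12U .$$

Since $t\le t_0$, the term $6B$ can be absorbed in (13). This gives $B\lesssim tU+\ell/t$.

By Hölder's inequality and (4),

$$U\le\sum(dR^2)^{1/3}\le B^{1/3}(2S)^{2/3}.$$

Thus $U^3\lesssim S^2(tU+\ell/t)$. With our choice of $t$,

$$U\lesssim S\sqrt t+(S^2\ell/t)^{1/3}\lesssim S^{4/5}\ell^{1/5}.$$

Finally, $\sum g\le\gamma D$, so (10) gives $(1-\gamma)D\le U$. We conclude that

$$D\lesssim HS^{4/5}\ell^{1/5}.$$

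### C.3 The episodic setting

Let $s=S/\ell\ge1$. Let $D_j$ be the sum of $d$ over $\mathcal X_j$, with $D_0=0$. We prove $D_j\lesssim\ell s^{\alpha_j}$ by induction, with constants depending on $j$. Restrict all sums to layer $j$, where $\sum g\le D_{j-1}$ and $t=t_0s^{-\alpha_{j-1}/2}$.

*The triple test.* By (12) and (10),

$$[\xi_3^2]\le[|\xi_3|]\le G+g+d=R+2g .$$

Also $d\le|R|+g$. Hence (11) gives

$$V_3\le\sum a^2d\,(3|R|+2g)(|R|+2g)\le6B+24D_{j-1}.$$

By (13) and the induction hypothesis, $B\lesssim\ell s^{\alpha_{j-1}/2}$.

*The pair test.* Here $u=adR$. Put $P=\sum ad|R|$ and $P_-=\sum adR_-$. By (11) and $d\le|R|+g$, the variance term is at most $3P+2D_{j-1}$. Lemma 5.1(b), after absorbing the multiple of $tP$, gives

$$P\lesssim P_-+tD_{j-1}+\ell/t .$$

If $R(x)<0$, then $d(x)<g(x)$ by (10). The Cauchy–Schwarz inequality therefore gives

$$P_-\le\Big(\sum_{R<0}d\Big)^{1/2}B^{1/2}\le\sqrt{D_{j-1}B}\lesssim\ell s^{3\alpha_{j-1}/4}.$$

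It follows that $P\lesssim\ell s^{3\alpha_{j-1}/4}$.

*The recursion.* By (10), Cauchy–Schwarz and (4),

$$D_j\le D_{j-1}+\sum\sqrt{d|R|}\le D_{j-1}+\sqrt{2SP}\lesssim\ell s^{1/2+3\alpha_{j-1}/8}=\ell s^{\alpha_j}.$$

This completes the induction. Summing over the layers gives $D\lesssim S^{\alpha_h}\ell^{1-\alpha_h}$, with a constant depending on $h$.

### C.4 From weights to intervals

We return to the unscaled weights. In both settings, every survivor satisfies

$$\|(w^\sharp-w)_+\|_\beta\lesssim r_n\ell^{1-\alpha}.$$

By Bernstein's inequality, except with probability $4|\mathcal W|e^{-\ell}$, every $w\in\mathcal W$ satisfies

$$\max\big\{|\hat m(w)-m(w)|,\ |\hat J(w)-J(w)|\big\}\le\sqrt{2Cm(w)\ell/n}+2C\ell/n. \tag{15}$$

Since $\hat m(\hat w)\le\hat m(w^\sharp)$ and $m(w^\sharp)\le1$, this gives $m(\hat w)\lesssim1$. For both $\hat w$ and $w^\sharp$, the right side of (15) is therefore at most a constant times

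$$\sqrt{C\ell/n}\le C\sqrt{S\ell}/n\le r_n\ell^{1-\alpha}.$$

Consequently,

$$\|\hat w-w^\sharp\|_\beta=2\|(w^\sharp-\hat w)_+\|_\beta+m(\hat w)-m(w^\sharp)\lesssim r_n\ell^{1-\alpha}.$$

This bound and (15) control the center and the half-width of the output. Clipping cannot increase the error, because $\mathcal I_\star\subset[-1,1]$. The total failure probability is at most $14h|\mathcal W|e^{-\ell}\le\delta$. $\square$

## D Proof of Corollary 5.4

Add one test for each $w$ to Algorithm 5.1. It is run on $\mathcal X$ with step $t=\frac12\sqrt{\ell/n}$ and marks $(\xi_0,\xi_2,\xi_2)$. The mark $\xi_0$ equals $w(x)$ on departures and $0$ on arrivals. Then widen the output on each side by

$$\varepsilon=K'CH\big(S^{4/5}\ell^{1/5}/n\big)^{5/6}$$

and clip it to $[-1,1]$, where $K'$ is a large absolute constant. Both claims are trivial if $\varepsilon\ge2$. Otherwise $n\ge6C\ell$ and $\sqrt{C\ell/n}\le\varepsilon/K'$.

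The new test has $u=a^2wbR^2\ge0$, and $V\le\sum_x\Lambda_x\le n$. By Lemma 5.1(b), except with probability $3|\mathcal W|e^{-\ell}$, every survivor satisfies

$$\sum_xa^2wbR^2\lesssim\sqrt{n\ell}.$$

Since $R_-\le wb$, Hölder's inequality and (4) give $\sum_xR_-\lesssim S^{2/3}(n\ell)^{1/6}$.

Apply (2) with $v=w^\sharp$ and $E=\{(w-w^\sharp)\beta>0\}$. The residual $\mathcal R(w^\sharp)$ vanishes on $E$. For the unscaled weights, we obtain

$$\|(w-w^\sharp)_+\|_\beta\le\frac{4CH}n\sum_xR_-\lesssim\varepsilon/K'.$$

This step does not use realizability. It implies $m(\hat w)\lesssim1$. For large $K'$, (3) and (15) then show that the widened interval contains $\mathcal I_\star$.

On a realizable instance, $w^\sharp$ passes the new test except with probability $e^{-\ell}$, by Lemma 5.1(a). The proof of Theorem 5.2 then applies unchanged, and the Hausdorff error is at most $\varepsilon+Kr_n\ell^{1/5}\lesssim\varepsilon$. The total failure probability is at most $18|\mathcal W|e^{-\ell}\le\delta$. $\square$
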